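\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\vect}[1]{\mathrm{vec}(#1)}
\newcommand{\bF}{\mathbf{F}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Backward errors for multiple eigenpairs of nonlinear eigenvalue
problems by a single projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a matrix-valued function $F(\lambda)=\sum_j f_j(\lambda)F_j$ and
several approximate eigenpairs, Gnazzo and Robol determined the smallest
change in the coefficients $F_j$ that makes all the pairs exact. We prove
their formula, and the accompanying upper bound, in a few lines and with no
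rank assumption. We multiply the coefficients by one orthogonal projector,
and observe that the same projector sends every admissible perturbation to
the optimal one. The proof needs no vectorization, no solvability criterion,
and no description of the solution set of a linear system. We also recover
their inexpensive bounds and their formulas for linear and symmetric
structures.
\end{abstract}

\textbf{MSC Class}: 65H17, 65F15, 15A18, 15A09.

\section{Introduction}

Let $F_1,\ldots,F_k\in\mathbb C^{n\times n}$, let $f_1,\ldots,f_k$ be scalar
functions, and consider the matrix-valued function in \emph{split form}
\begin{equation}\label{eq:split}
  F(\lambda)=f_1(\lambda)F_1+\ldots+f_k(\lambda)F_k .
\end{equation}
An \emph{eigenpair} of $F$ is a pair $(\lambda,v)$ with $v\neq0$ and
$F(\lambda)v=0$. Matrix pencils, matrix polynomials and the characteristic
matrices of delay equations all have this form; see the survey
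\cite{GutTiss}. The \emph{backward error} of some computed eigenpairs measures
how far the coefficients must move for those pairs to become exact.

For one eigenpair, formulas are given in \cite{Tisseur} for matrix
polynomials and in \cite{AhmMehr} for nonlinear problems. Several eigenpairs
of a matrix are treated in \cite{TisseurChart}, invariant pairs of a matrix
polynomial in \cite{Barkatou}, and linear structures in
\cite{HighamHigham,AdhikariAlam}. For several eigenpairs of \eqref{eq:split},
the backward error was determined by Gnazzo and Robol
\cite[Theorem 2.3]{GR}. Their result is Theorem~\ref{thm:main} below.

We know of two earlier derivations, both in \cite{GR}. The first vectorizes
the constraints into an $np\times kn^2$ linear system, where $p$ is the number
of pairs. It then applies the theorem on minimum norm solutions and the rule
for the pseudoinverse of a Kronecker product, and converts the answer back to
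matrix form. The second, which is shorter and is the closest to ours, is
indicated in \cite[Remark 2.4]{GR}. It writes the constraints as
$\Delta X=-\bF X$, with $\bF=[F_1,\ldots,F_k]$, and leaves the minimization to
a lemma of Sun \cite[Lemma 1.3]{Sun}, which we cite through \cite{GR}.

Both derivations rest on the theory of linear equations with an arbitrary
right-hand side, which goes back to Penrose \cite{Penrose55,Penrose56}. That
theory is not needed here, because the constraints are homogeneous in the
perturbed coefficients. This note has two parts:
\begin{enumerate}
  \item We prove the theorem of Gnazzo and Robol in full, using only the
    definition of the pseudoinverse and one norm inequality.
  \item We deduce their other formulas from it, and replace the proof of
    their inexpensive bounds by one identity.
\end{enumerate}

We take the matrix $X$ from \cite[Remark 2.4]{GR}. Projecting a solution in
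order to shorten it is a classical device, and so is solving a nearness
problem for a subspace by projection (see \cite[Section 3]{NoferiniPoloni}).
We claim no new principle. The theorem was already elementary, and the gain
consists of the steps that are removed, which are listed in
Remark~\ref{rem:compare}.

Section~\ref{sec:unstructured} contains the proof, followed by the bounds.
Section~\ref{sec:structured} covers structured coefficients.

\section{Backward errors for unstructured problems}
\label{sec:unstructured}

We write $\sigma_i(X)$ for the $i$-th largest singular value of $X$, and set
it to zero if $X$ has fewer than $i$ singular values. Let $X=U\Sigma W^H$ be a
compact singular value decomposition, so that $\Sigma$ is invertible of order
$\hat p=\operatorname{rank}X$. The pseudoinverse is
$X^\dagger=W\Sigma^{-1}U^H$. Hence $XX^\dagger=UU^H$, and
\begin{equation}\label{eq:pinv}
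  XX^\dagger X=X,\qquad \|XX^\dagger\|_2\le1,\qquad
  \|X^\dagger\|_2=\sigma_{\hat p}(X)^{-1},\qquad
  (X^T)^\dagger=(X^\dagger)^T .
\end{equation}
If $X=0$, we read $\sigma_{\hat p}(X)^{-1}$ as $0$. The only other fact used
in the main proof is
\begin{equation}\label{eq:norm}
  \|BC\|_F\le\|B\|_F\|C\|_2 ,
\end{equation}
which is the definition of $\|C\|_2$ applied to each row of $B$.

\subsection{Backward errors for a set of eigenpairs}

Fix approximate eigenpairs $(\hat\lambda_i,\hat v_i)$, $i=1,\ldots,p$.

\begin{definition}\label{def:eta}
A matrix $\Delta=[\delta F_1,\ldots,\delta F_k]\in\mathbb C^{n\times kn}$ is
\emph{admissible} if
\[
  \sum_{j=1}^k f_j(\hat\lambda_i)(F_j+\delta F_j)\hat v_i=0,
  \qquad i=1,\ldots,p .
\]
The \emph{backward error} $\eta$ is the minimum of $\|\Delta\|_F$ over the
admissible matrices.
\end{definition}

\begin{theorem}[Gnazzo and Robol]\label{thm:main}
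Let $G=[f_j(\hat\lambda_i)]_{ij}\in\mathbb C^{p\times k}$,
$V=[\hat v_1,\ldots,\hat v_p]$ and
$\Lambda=\diag(\hat\lambda_1,\ldots,\hat\lambda_p)$. Let $G\odot^TV^T$ be the
$p\times kn$ matrix with $i$-th row
$[f_1(\hat\lambda_i)\hat v_i^T,\ldots,f_k(\hat\lambda_i)\hat v_i^T]$, and let
$\hat p$ be its rank. Then
\[
  \eta=\left\|R\left[(G\odot^TV^T)^\dagger\right]^T\right\|_F
  \le\sigma_{\hat p}(G\odot^TV^T)^{-1}\|R\|_F,
  \qquad R:=\sum_{j=1}^kF_jVf_j(\Lambda).
\]
\end{theorem}

\begin{proof}
Put $\bF=[F_1,\ldots,F_k]$ and $X=(G\odot^TV^T)^T$. The $j$-th block row of
$X$ is $Vf_j(\Lambda)$. Thus $R=\bF X$, and $\Delta$ is admissible exactly
when $(\bF+\Delta)X=0$.

The matrix $\Delta_\star:=-\bF XX^\dagger=-RX^\dagger$ is admissible, since
$XX^\dagger X=X$. For any admissible $\Delta$, multiplying $(\bF+\Delta)X=0$
on the right by $X^\dagger$ gives
\begin{equation}\label{eq:key}
  \Delta_\star=\Delta\,XX^\dagger ,
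\end{equation}
so $\|\Delta_\star\|_F\le\|\Delta\|_F$ by \eqref{eq:pinv} and
\eqref{eq:norm}. Therefore
$\eta=\|RX^\dagger\|_F\le\sigma_{\hat p}(X)^{-1}\|R\|_F$. This is the claim,
because transposition preserves singular values and commutes with $\dagger$.
\end{proof}

\begin{remark}\label{rem:compare}
The classical treatment of a general equation $\Delta X=B$ has three steps:
\begin{enumerate}
  \item The equation is solvable if and only if $BX^\dagger X=B$.
  \item Its solutions are then exactly the matrices
    $BX^\dagger+Z(I-XX^\dagger)$, with $Z$ arbitrary.
  \item The two summands are orthogonal in the Frobenius inner product, so
    $BX^\dagger$ has least norm.
\end{enumerate}
The first step cannot be dropped for arbitrary $B$; compare
\cite[Condition 1]{Hallman}. In our proof it disappears because the candidate
is written in terms of $\bF$ rather than $R$. The second and third steps are
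replaced by \eqref{eq:key}, which compares a competitor with $\Delta_\star$
without describing the competitors. Inequality \eqref{eq:norm} then gives both
the minimality and the upper bound.
\end{remark}

\begin{remark}\label{rem:general}
The second paragraph of the proof uses nothing about $\bF$ or $X$. For any
matrices $A,Y$ of compatible sizes, it shows that
\begin{equation}\label{eq:general}
  -AYY^\dagger\quad\text{minimizes }\|\Delta\|_F
  \text{ subject to }(A+\Delta)Y=0 .
\end{equation}
In particular, an approximate invariant pair $(V,M)$ is covered by taking
$Vf_j(M)$ as the block rows of $X$. Moreover, \eqref{eq:key} shows that
$\Delta_\star$ is optimal in every unitarily invariant norm, since all such
norms satisfy $\|BC\|\le\|B\|\|C\|_2$.
\end{remark}

The low-rank form of the optimal perturbation \cite[Lemma 2.5]{GR} can be read
off from the proof.

\begin{corollary}
The minimizer in Definition~\ref{def:eta} is unique. Its blocks are
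$\delta F_j=-RM_j^T$, where $M_j$ is the $j$-th $n\times p$ block row of
$(G\odot^TV^T)^\dagger$.
\end{corollary}

\begin{proof}
Equality in $\|\Delta XX^\dagger\|_F\le\|\Delta\|_F$ requires the orthogonal
projector $XX^\dagger$ to fix every row of $\Delta$. By \eqref{eq:key}, a
minimizer therefore equals $\Delta_\star=-R[M_1^T,\ldots,M_k^T]$.
\end{proof}

\subsection{Backward errors without eigenvectors}

When only the $\hat\lambda_i$ are given, let $\eta_\Lambda$ be the infimum of
$\eta$ over all choices of nonzero vectors. Denote the $i$-th row of $G$ by
$g_i$. The next statement is \cite[Theorem 2.6]{GR}, and the argument is
essentially the one given there.

\begin{corollary}
Let $\hat\sigma_i$ be the smallest singular value of $F(\hat\lambda_i)$, and
take as $\hat v_i$ a corresponding unit right singular vector. Then
\[
  \max_{i:\,g_i\ne0}\frac{\hat\sigma_i}{\|g_i\|_2}\le\eta_\Lambda\le
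  \sigma_{\hat p}(G\odot^TV^T)^{-1}\sqrt p\,\max_i\hat\sigma_i .
\]
\end{corollary}

\begin{proof}
The columns of $R$ have norms $\hat\sigma_i$, so Theorem~\ref{thm:main} gives
the upper bound. If $\Delta$ is admissible for some unit vectors $w_i$, then
$\hat\sigma_i\le\|F(\hat\lambda_i)w_i\|_2=\|\Delta(g_i^T\otimes w_i)\|_2
\le\|\Delta\|_F\|g_i\|_2$. This gives the lower bound.
\end{proof}

\subsection{Inexpensive upper bounds}

We now bound $\sigma_p(G\odot^TV^T)$ using $G$ and $V$ separately. The
estimate is a form of Schur's eigenvalue inequality \cite{Schur} for the
Hadamard product $X^HX=(\overline GG^T)\circ(V^HV)$. We prove it directly.

\begin{lemma}\label{lem:cheap}
Suppose that $V$ has unit columns, and let
$s=\max\{\sigma_p(G),\,\sigma_p(V)\min_i\|g_i\|_2\}$. If $s>0$, then
$\hat p=p$ and
\[
  \|(G\odot^TV^T)^\dagger\|_2\le s^{-1},\qquad \eta\le s^{-1}\|R\|_F .
\]
\end{lemma}

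\begin{proof}
For $c\in\mathbb C^p$, the $j$-th block of $Xc$ is the $j$-th column of
$V\diag(c)G$. Hence
\[
  \|Xc\|_2=\|V\diag(c)\,G\|_F .
\]
Working row by row, the right side is at least
$\sigma_p(G)\|V\diag(c)\|_F=\sigma_p(G)\|c\|_2$. Working column by column, it
is at least
$\sigma_p(V)\|\diag(c)G\|_F\ge\sigma_p(V)\min_i\|g_i\|_2\,\|c\|_2$.
Thus $\sigma_p(X)\ge s$, and Theorem~\ref{thm:main} applies.
\end{proof}

Since $s\ge\sigma_p(G)$ and $\kappa_2(V)\ge1$, this contains both bounds of
\cite[Lemma 2.8]{GR}, namely $\sigma_p(G)^{-1}$ and
$\sigma_p(G)^{-1}\kappa_2(V)$. It can also be used for $p>k$, where
$\sigma_p(G)=0$.

\section{Backward errors for structured problems}
\label{sec:structured}

Suppose now that each $F_j$ lies in a linear space of matrices
$\mathcal S_j$. The \emph{structured backward error} $\eta_{\mathcal S}$ is
the minimum of $\|\Delta\|_F$ over the admissible $\Delta$ with
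$\delta F_j\in\mathcal S_j$ for all $j$. Both results in this section are
instances of \eqref{eq:general}. The changes of coordinates are those of
\cite[Theorems 3.2 and 3.3]{GR}; only the minimization step differs.

\subsection{Coefficients in linear subspaces}

Let $\mathcal S_j\subseteq\mathbb C^{n\times n}$ be complex subspaces. Let $P$
be block diagonal, where the columns of the $j$-th block are an orthonormal
basis of $\vect{\mathcal S_j}$.

\begin{theorem}
Let $N=((G\odot^TV^T)\otimes I_n)P$ have rank $q$. Then
\[
  \eta_{\mathcal S}=\|N^\dagger\vect R\|_2\le\sigma_q(N)^{-1}\|R\|_F .
\]
\end{theorem}

\begin{proof}
Write $\vect{\bF}=P\varphi$ and $\vect\Delta=P\delta$, so that
$\|\Delta\|_F=\|\delta\|_2$. Since $\vect{BX}=(X^T\otimes I_n)\vect B$, we
have $\vect R=N\varphi$, and admissibility means $(\varphi+\delta)^TN^T=0$.
Apply \eqref{eq:general} with $A=\varphi^T$ and $Y=N^T$. The minimum is
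attained at $\delta=-N^\dagger N\varphi=-N^\dagger\vect R$, and the bound
follows from \eqref{eq:pinv}.
\end{proof}

\subsection{Symmetric coefficients}

Let every $\mathcal S_j$ be the space of real symmetric matrices. We assume
that $V$ and $G$ are real and that $p\le n$, as the real QR factorization
requires. Choose an $n\times n$ orthogonal matrix $Q$ with
$Q^TV=\left[\begin{smallmatrix}T\\0\end{smallmatrix}\right]$, where $T$ is
$p\times p$, and set
\[
  \tilde T=\begin{bmatrix}Tf_1(\Lambda)\\ \vdots\\ Tf_k(\Lambda)\end{bmatrix},
  \quad
  M_S=\begin{bmatrix}\tilde T^T\otimes I_p\\
      I_k\otimes(\Pi_{p,p}-I_{p^2})\end{bmatrix},
  \quad
  \begin{bmatrix}B_1\\B_2\end{bmatrix}=-Q^TR,
  \quad
  b=\begin{bmatrix}\vect{B_1}\\0\end{bmatrix}.
\]
Here $B_1$ is $p\times p$, and $\Pi_{p,p}\vect Z=\vect{Z^T}$ for every
$p\times p$ matrix $Z$.

\begin{theorem}
A symmetric admissible perturbation of least norm is given by
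\[
  \delta F_j=Q\begin{bmatrix}A_{11}^{(j)}&(A_{21}^{(j)})^T\\
     A_{21}^{(j)}&0\end{bmatrix}Q^T,\qquad
  \vect{A_{11}}=M_S^\dagger b,\qquad A_{21}=B_2\tilde T^\dagger,
\]
where $A_{\ell1}=[A_{\ell1}^{(1)},\ldots,A_{\ell1}^{(k)}]$ for $\ell=1,2$.
Consequently
$\eta_{\mathcal S}^2=\|M_S^\dagger b\|_2^2+2\|B_2\tilde T^\dagger\|_F^2$.
\end{theorem}

\begin{proof}
Let $A_{\ell m}^{(j)}$ and $C_{\ell m}^{(j)}$ be the blocks of
$Q^T\delta F_jQ$ and $Q^TF_jQ$, and form $C_{\ell1}$ in the same way as
$A_{\ell1}$. Then $b=-M_S\vect{C_{11}}$ and $B_2=-C_{21}\tilde T$.
Admissibility and the symmetry of the $A_{11}^{(j)}$ together say that
\[
  \vect{C_{11}+A_{11}}^TM_S^T=0,\qquad (C_{21}+A_{21})\tilde T=0 .
\]
For symmetric $\delta F_j$ we have
$\|\Delta\|_F^2=\|A_{11}\|_F^2+2\|A_{21}\|_F^2+\sum_j\|A_{22}^{(j)}\|_F^2$,
and the three terms can be minimized separately. Take $A_{22}^{(j)}=0$ and
apply \eqref{eq:general} to each of the two constraints. The resulting
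matrices are real because the data are real.
\end{proof}

\section*{Conclusions}

The backward error formula of Gnazzo and Robol follows from the identity
$\Delta_\star=\Delta XX^\dagger$, which holds for every admissible $\Delta$.
The same argument handles invariant pairs and, after a change of coordinates,
linear and symmetric structures. It does not cover nonlinear structures such
as a fixed rank for each coefficient, for which \cite{GR} computes upper
bounds by Riemannian optimization.

\end{document}
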